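# Finding the Source with One Cut: Short Proofs and a Correction for the Infected Tree Entropy Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. proposed the infected tree entropy (ITE) estimator for the source of a susceptible-infected cascade. Their main theorem asserts that the detection probability tends to 1 on geometric trees with parameters $\alpha>0$, $0<b\le c$ and source degree $d\ge3$, provided that $b(d-1)>c\log_{d-1}c$. We show that this is false under their printed definition, which leaves branching far from the source uncontrolled. We then give a short proof, with the same threshold and an almost sure conclusion, when every node has at most $c$ neighbors within its own branch. The threshold cannot be improved in this class. The proof cuts a single edge, which compares the source with all other nodes at once. The same comparison gives their theorem for regular trees of degree at least 3, with no added hypothesis.

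**Additional Key Words and Phrases:** Source detection, structural entropy, geometric trees, Pólya urns

## 1 INTRODUCTION

A rumor starts at one node of a network, and later we see only which nodes it has reached. Zhang et al. [11] estimate its source by letting each infected node split the infected tree into modules, and choosing the node whose split has the least structural entropy. Their strongest guarantee [11, Theorem 3] is that this estimator is asymptotically always right on geometric trees that satisfy an inequality between the growth constants and the degree of the source.

Their argument passes through a Hessian computation, Lagrange multipliers, a minimization over integer points and the analysis of an extreme configuration. It compares the source with one neighbor, which has at most $c$ children, and treats the remaining nodes by analogy. However, the definition of a geometric tree in [11] does not give that bound for deeper nodes. A deeper node with many children can defeat the source.

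To handle all nodes together, we cut the edge between the source and the branch that contains a competitor. This can only raise the competitor's entropy score. After the cut, the competitor gains by splitting one branch, while the source gains by splitting the other $d-1$. Comparing the two gains gives the threshold directly.

The contributions are as follows.

— We prove complete detection on geometric trees with $\alpha>0$ and $d\ge 3$ when $b(d-1)\log(d-1)>c\log\Delta$, where $\Delta$ bounds the degrees within the branches. For $\Delta\le c$ this gives the threshold of [11]. The whole proof consists of Sections 4 and 6.3.

— We show that the printed statement, which has no degree hypothesis, is false and therefore cannot be proved as it stands. We also show that the threshold is sharp for $\Delta=c$.

— We prove Theorems 1 and 2 of [11], on lines and regular trees, exactly as stated. This includes the existence of the limit in Theorem 2.

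Theorem 4 of [11] is a qualitative statement about moderate infection sizes, and we do not address it.

**Organization.** Section 2 discusses earlier work. Section 3 defines the model and the estimator, and Section 4 proves the comparison inequality. The results are stated in Section 5 and proved in Section 6. Section 7 concludes.

## 2 RELATED WORKS

### 2.1 Source Detection in Networks

Shah and Zaman [7, 8] introduced rumor centrality and analyzed it on lines, regular trees and geometric trees. The idea behind our Lemma 1, that Chernoff bounds confine the infection between two nearly equal balls, is theirs. The symmetry behind the upper bound $1/2$ on regular trees is also known [7, 11].

Pólya urns are a standard tool for root finding [3, 4, 5, 8]. The description of a regular-tree cascade by independent Dirichlet vectors, which we use in Section 6.2, appears for example in [1].

### 2.2 Measures of Graph Entropy

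Structural entropy is due to Li and Pan [6]. Zhang et al. [10, 11] applied it to source detection, and theirs is the only earlier analysis of the ITE estimator that we know. Our formula (2) is equivalent to their "equivalent ITE" and is derived again below. Proposition 1 is an application of Shannon's grouping rule [9]. No lemma of [11] is used.

## 3 INFORMATION SOURCE ESTIMATOR

### 3.1 Spreading Model

The network $\mathcal G$ is an infinite, locally finite tree, rooted at the source $v^*$. Write $d_u$ for the degree of $u$ and $|u|$ for its distance from $v^*$. The source has degree $d$ and neighbors $v_1,\dots,v_d$. The *branch* $T_i$ is the component of $\mathcal G-v^*$ that contains $v_i$.

Edges carry independent exponential spreading times of mean 1. The infection time $\tau(u)$ is the sum of these times along the path from $v^*$ to $u$. The first $N$ infected nodes form the tree $G_N$.

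### 3.2 ITE Based Source Estimator

The *volume* of a set of nodes is the sum of their degrees in $\mathcal G$. Let $V$ be the volume of $G_N$. The *modules* of $v\in G_N$ are the components $X_j$ of $G_N-v$. Module $X_j$ has $n_j$ nodes and volume $V_j$, and $g_j$ edges of $\mathcal G$ have exactly one endpoint in it. Since $X_j$ is a tree,

$$V_j-g_j=2(n_j-1).\tag{1}$$

The infected tree entropy [11, Definition 3] is

$$\mathcal H(v,G_N)=-\frac{d_v}{V}\log\frac{d_v}{V}-\sum_j\frac{g_j}{V}\log\frac{V_j}{V}-\sum_j\sum_{u\in X_j}\frac{d_u}{V}\log\frac{d_u}{V_j}.$$

The estimator returns a minimizer, with ties broken uniformly. Let $\mathbf P_c$ be the probability that it returns $v^*$. The base of the logarithm does not affect the estimator, and we use base $e$. We write $H(q)=-\sum_j q_j\log q_j$ for the entropy of a probability vector.

## 4 A COMPARISON INEQUALITY FOR TREES

Substituting $\log(d_u/V_j)=\log(d_u/V)+\log(V/V_j)$ gives

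$$V\,\mathcal H(v,G_N)=\sum_{u\in G_N}d_u\log\frac V{d_u}-\Phi(v),\qquad \Phi(v):=\sum_j(V_j-g_j)\log\frac V{V_j}.\tag{2}$$

The first sum does not depend on $v$, so the estimator maximizes $\Phi$. Put

$$\varphi(x)=x\log\frac Vx,\qquad \Psi(v)=\sum_j\varphi(V_j).$$

Then $\Phi(v)\le\Psi(v)$ for every $v$.

**Proposition 1.** *Let $d\ge3$, and suppose that every node of a branch has at most $\Delta$ neighbors in that branch. Suppose that $v^*$ has $d$ modules, with volumes $V_1,\dots,V_d\in[m,M]$. Then every infected $v\ne v^*$ satisfies*

$$\Psi(v^*)-\Psi(v)\ \ge\ m(d-1)\log(d-1)-M\log\Delta-d\log V-\Delta-1 .$$

*Proof.* Say $v\in T_1$, and let $W=V-V_1=d+V_2+\dots+V_d$.

Delete $v$ from $G_N$ and cut the edge $v^*v_1$, if it is still present. This leaves one piece of volume $W$ outside $T_1$. It also leaves at most $\Delta$ pieces inside $T_1$, whose volumes $U_l$ sum to $V_1-d_v$. The modules of $v$ are these pieces, with at most two of them merged. Since $\varphi(x+y)\le\varphi(x)+\varphi(y)$, we have $\Psi(v)\le\varphi(W)+\sum_l\varphi(U_l)$.

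The inequality $\log x\le x-1$ at $x=V_1/(\Delta U_l)$ gives

$$\varphi(U_l)\le U_l\log\frac{\Delta V}{V_1}+\frac{V_1}{\Delta}-U_l.$$

Summing over $l$ and using $d_v\le\Delta+1$, we get

$$\Psi(v)\le\varphi(W)+\varphi(V_1)+V_1\log\Delta+\Delta+1.\tag{3}$$

For the source, the AM–GM inequality gives $\prod_{i\ge2}(W/V_i)\ge(d-1)^{d-1}$, and each factor is at least 1. Hence

$$\begin{aligned}\Psi(v^*)&=\varphi(V_1)+(W-d)\log\frac VW+\sum_{i\ge2}V_i\log\frac W{V_i}\\&\ge\varphi(V_1)+\varphi(W)-d\log V+m(d-1)\log(d-1).\end{aligned}\tag{4}$$

Subtract (3) from (4). ∎

## 5 MAIN RESULTS

Theorems 1–3 are numbered as their counterparts in [11].

### 5.1 Vanishing Detection on Line Graphs

**Theorem 1.** *On the two-way infinite line, $\mathbf P_c=O(N^{-1/2})$.*

### 5.2 Positive Detection on Regular Trees

**Theorem 2.** *On the regular tree of degree $d\ge3$, the limit of $\mathbf P_c$ as $N\to\infty$ exists and lies in $(0,\tfrac12]$.*

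### 5.3 Complete Detection on Geometric Trees

*Level $r$* of $T_i$ is the set of its nodes at distance $r$ from $v_i$. Let $n^i(r)$ be the size of this level. As in [8, 11], the tree is *geometric* with parameters $\alpha>0$ and $0<b\le c$ if

$$br^\alpha\le n^i(r)\le cr^\alpha\qquad(1\le i\le d,\ r\ge1).\tag{5}$$

Theorem 3 of [11] asserts that $\mathbf P_c\to1$ whenever $d\ge3$ and

$$b(d-1)\log(d-1)>c\log c.\tag{6}$$

The following is a corrected form.

**Theorem 3.** *Consider a geometric tree with $d\ge3$ in which every node of a branch has at most $\Delta$ neighbors in that branch. Suppose that*

$$b(d-1)\log(d-1)>c\log\Delta .$$

*Then, almost surely, $v^*$ is the unique minimizer of $\mathcal H(\cdot,G_N)$ for all large $N$. In particular, $\mathbf P_c\to1$.*

**Corollary 1.** *On a geometric tree with $d\ge3$ satisfying (6), the same conclusion holds under either of these conditions:*

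*(a) every node of a branch has at most $c$ neighbors in that branch;*

*(b) every node other than $v^*$ has at most $c$ children, and $b(d-1)\ge1$.*

**Remark.** Condition (a) is automatic if the growth bounds (5) are imposed around every node of a branch, rather than only around $v_i$: take $r=1$. As we recall it, this uniform version is the original definition in [7]. No proof below depends on that attribution. Condition (b) extends to all non-source nodes the bound on children that [11, Section 7.3] uses for $v_1$, and its second part holds whenever $b\ge1$.

### 5.4 Failure of Detection on Geometric Trees

Neither the degree hypothesis nor the threshold can be dropped.

**Theorem 4.** *Let $b\ge1$ and $d\ge3$ be integers.*

*(i) There is a tree of bounded degree and without leaves, with $n^i(r)=br^2$ for all $i$ and all $r\ge1$, on which $\mathbf P_c\to0$.*

*(ii) If $c\ge\max(b,3)$ is an integer and $b(d-1)\log(d-1)<c\log c$, then there is a geometric tree with parameters $\alpha=1,b,c$ that satisfies condition (a) and on which $\mathbf P_c\to0$.*

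Take $b=c=d=3$ in (i). Then (5) holds with $\alpha=2$, and (6) reads $6\log2>3\log3$, which is true. So Theorem 3 of [11] is false as printed. Rumor centrality does detect the source of this tree with probability tending to 1 as time grows, by [8, Theorem 3.4], because $d>c/b+1$.

## 6 PROOFS

### 6.1 Proof of Theorem 1

The infected set is an interval of $N$ nodes. The number of them to the left of $v^*$ is binomial with parameters $N-1$ and $1/2$. The estimator is translation invariant, so the position it chooses within the interval is independent of this number. Hence

$$\mathbf P_c\le\max_k\binom{N-1}{k}2^{-(N-1)}=O(N^{-1/2}).\qquad∎$$

### 6.2 Proof of Theorem 2

Here $V=dN$ and $V_j=dn_j$. By (1), $\Phi(v)=\frac2d\Psi(v)+O(\log N)$ uniformly in $v$. Therefore a gap between values of $\Psi/V$ that stays bounded away from zero eventually decides the comparison of $\Phi$.

We use Pólya's urn theorem [2]. Start with one ball of each of $k\ge2$ colors, and return each drawn ball together with $s\ge1$ new balls of its color. Then the frequencies of the colors drawn converge almost surely to a Dirichlet$(1/s,\dots,1/s)$ vector. This vector has a positive density on the open simplex.

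Give each node an independent urn with one color per child and $s=d-2$. To infect a new node, walk down from $v^*$, drawing from the urn at each infected node, until an uninfected node is reached. A child whose subtree has $n$ infected nodes is represented by $1+(d-2)n$ balls. If that child is infected, this is also the total number of balls in its own urn. The probabilities thus telescope, and the walk selects a uniform boundary edge, as the spreading model requires.

The urns have independent Dirichlet limits $D_u$. The fraction of $G_N$ in the subtree of $u$ converges almost surely to $p_u>0$, the product of the corresponding coordinates along the path to $u$.

**Positivity.** Apply Proposition 1 with $\Delta=d$. Almost surely, uniformly in $v\ne v^*$,

$$\frac{\Psi(v^*)-\Psi(v)}{V}\ge(d-1)\log(d-1)\min_i p_{v_i}-(\log d)\max_i p_{v_i}-o(1).$$

Since $(d-1)^{d-1}>d$, the limit of the right side is positive when $D_{v^*}$ is close to the uniform vector. This has positive probability, so $\liminf\mathbf P_c>0$.

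**Upper bound.** Let $N\ge2$, and condition on the second infected node $w$. By memorylessness, the law of $G_N$ is invariant under an automorphism of $\mathcal G$ that exchanges $v^*$ and $w$. The estimator commutes with automorphisms, so it returns these two nodes equally often. Hence $\mathbf P_c\le1/2$.

**Existence of the limit.** For each fixed $v$, the ratio $\Psi(v)/V$ converges almost surely to $h(v)$, where

$$h(v^*)=H(D_{v^*})>0,\qquad h(v)=H(p_v,1-p_v)+p_vH(D_v)\quad(v\ne v^*).$$

For $v\neq v^*$, the variable $H(D_v)$ is independent of $(p_v,h(v^*))$. It has no atoms, because $H$ is analytic and nonconstant on the open simplex. So almost surely $h(v)\ne h(v^*)$ for all $v\ne v^*$.

Only finitely many nodes can compete. Indeed,

$$\mathbb E\sum_{|u|=k}p_u^2\le\rho^{k-1},\qquad \rho=\mathbb E\|D_{v_1}\|_2^2<1,$$

so the nonincreasing sequence $\max_{|u|=k}p_u$ tends to 0 almost surely. Given $0<\delta<1/e$, choose $k$ for which this maximum is below $\delta$. For large $N$, every subtree rooted at depth at least $k$ contains at most $\delta N$ infected nodes. Every infected $v$ with $|v|\ge k$ then has

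$$\Psi(v)/V\le(d-1)\delta\log(1/\delta)+\delta,$$

which is below $h(v^*)/2$ for small $\delta$.

The finitely many other competitors have limits different from $h(v^*)$. So, almost surely, either $v^*$ is eventually the unique maximizer of $\Phi$, or it is eventually not a maximizer. Bounded convergence shows that $\mathbf P_c$ converges. ∎

### 6.3 Proof of Theorem 3

Let $t$ be the time of the $N$-th infection, and let $B=\{u:|u|\le t\}$. We need one probabilistic fact, which is proved at the end of this subsection.

**Lemma 1.** *On any geometric tree, almost surely $t\to\infty$ as $N\to\infty$. Moreover, the symmetric difference $G_N\triangle B$ and the set of uninfected neighbors of $G_N$ both have $o(t^{\alpha+1})$ nodes.*

An edge leaving a module of $v^*$ ends either at $v^*$ or at an uninfected node, and an uninfected node has at most one infected neighbor. Put $L=2t^{\alpha+1}/(\alpha+1)$. Lemma 1, equation (1) and summation of (5) then show that the modules of $v^*$ satisfy

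$$g_i=o(L),\qquad (b-o(1))L\le V_i\le(c+o(1))L.$$

In particular, the ratios $V/V_i$ are bounded, so $\Phi(v^*)=\Psi(v^*)-o(L)$. Every other node has $\Phi(v)\le\Psi(v)$. Proposition 1 now gives

$$\Phi(v^*)-\max_{v\ne v^*}\Phi(v)\ \ge\ \big[b(d-1)\log(d-1)-c\log\Delta-o(1)\big]L .\tag{7}$$

This is positive for all large $N$. ∎

*Proof of Lemma 1.* Fix $0<\varepsilon<1/2$. The time $\tau(u)$ is a sum of $|u|$ independent exponentials, so the Chernoff bound gives

$$\mathbf P\big(|\tau(u)-|u||>\varepsilon|u|\big)\le2e^{-\kappa|u|}$$

for some $\kappa=\kappa(\varepsilon)>0$. By (5), these probabilities are summable over $u$. By the Borel–Cantelli lemma, all but finitely many nodes satisfy $(1-\varepsilon)|u|\le\tau(u)\le(1+\varepsilon)|u|$.

It follows that $t\to\infty$. For large $N$, the tree $G_N$ contains every node of depth at most $t/(1+\varepsilon)$ and no node of depth above $t/(1-\varepsilon)$. Both sets in the lemma therefore lie between depths $t/(1+\varepsilon)$ and $t/(1-\varepsilon)+1$. By (5), this shell has $O(\varepsilon t^{\alpha+1})$ nodes, with a constant independent of $\varepsilon$. Let $\varepsilon\to0$ along a sequence. ∎

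### 6.4 Proof of Corollary 1

Case (a) is Theorem 3 with $\Delta\le c$.

In case (b), only (3) needs replacing. Let $v\in T_1$, and let $x\le V_1$ be the total volume of the modules below $v$. There are at most $c$ of them, and the remaining module has volume $V-x-d_v$. Concavity of $\varphi$ and the bound $\varphi'\ge-1$ on $(0,V]$ give

$$\Psi(v)\le f(x)+c+1,\qquad f(x):=\varphi(V-x)+\varphi(x)+x\log c .$$

Since $f'(x)=\log(c(V-x)/x)$, the function $f$ increases up to its maximum at $cV/(c+1)$.

We have $V_1\le(c+o(1))L$, and $b(d-1)\ge1$ gives $V-V_1\ge(1-o(1))L$. So $V_1\le cV/(c+1)+o(V)$, and hence $f(x)\le f(V_1)+o(L)$ uniformly in $v$. This is (3) with $\Delta=c$, up to $o(L)$. Together with (4), it gives (7) with $\Delta=c$. ∎

### 6.5 Proof of Theorem 4

Suppose that the components of $\mathcal G-v$ occupy positive limiting fractions $q_1,\dots,q_k$ of large balls around $v^*$. Lemma 1 and (1) give $V_j/V\to q_j$ and $g_j/V\to0$. Hence, almost surely,

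$$\Phi(v)/V\to h(v):=H(q_1,\dots,q_k).$$

It suffices in each case to find a node $v$ with $h(v)>h(v^*)$.

**(i)** Choose $K\ge1$ such that $k:=b(2K+1)+1>(d-1)^{d-1}$. Build all branches alike, as follows.

1. For $1\le r\le K$, put $br^2$ nodes at level $r$, giving every node of the previous level at least one child.
2. Choose one node $u$ at level $K$. Continue each of the other $bK^2-1$ nodes of that level as an infinite path.
3. At each level $r>K$, there remain $br^2-bK^2+1$ nodes to place below $u$. At level $K+1$ this number is $k$, so $u$ has $k$ children. At later levels, share the nodes as equally as possible among the $k$ subtrees, always giving any surplus to the first ones.

Each subtree's share is nondecreasing in $r$, and the ratio of consecutive shares tends to 1. Attaching the nodes evenly to the previous level therefore gives a tree of bounded degree without leaves.

The source splits a large ball into $d$ equal parts, so $h(v^*)=\log d$. The paths occupy a vanishing fraction of the ball. Thus $u$ splits it into one part of fraction $(d-1)/d$ and $k$ parts of fraction $1/(dk)$. Therefore

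$$h(u)-h(v^*)=\frac{\log k-(d-1)\log(d-1)}{d}>0 .$$

For $b=d=3$ we may take $K=1$ and $k=10$. Then $h(u)=\frac13\log67.5$, while $h(v^*)=\frac13\log27$.

**(ii)** A *comb* is a one-way infinite path, rooted at its endpoint, with a further infinite path attached at each of its nodes. It has $r$ nodes at distance $r-1$ from its root.

Join $v_1$ to the roots of $c$ combs, and join each other $v_i$ to the roots of $b$ combs. Then $n^1(r)=cr$, and $n^i(r)=br$ for $i\ge2$. Condition (a) holds because $c\ge3$.

With $s=c+(d-1)b$, each comb occupies the limiting fraction $1/s$. Hence

$$h(v_1)-h(v^*)=\frac{c\log c-b(d-1)\log(d-1)}{s}>0 .\qquad∎$$

## 7 CONCLUSION

The ITE estimator favors the node that splits the infected tree with the most entropy, and one edge cut bounds what any competitor can gain. On geometric trees with $d\ge3$ and degrees at most $c$ within the branches, this gives complete detection at the threshold of Zhang et al., and that threshold is sharp. Level sizes alone do not suffice, because a single well-branched node can defeat the source. On regular trees of degree at least 3, the same inequality gives a positive limiting detection probability.
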